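# Two-Step Inertia Replaces the Extragradient Step in Lipschitz Monotone Variational Inequalities, and Constant One-Step Inertia Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $B$ be a monotone $L$-Lipschitz operator on a real Hilbert space, and let $\psi$ be proper, convex and lower semicontinuous. The iterates of the forward–backward map $T=\operatorname{prox}_{s\psi}(I-sB)$ may diverge for every step size $s$. We prove that constant two-step inertia, for example with coefficients $\theta=2/3$ and $\delta=-2/3$, restores weak convergence whenever a solution exists and $sL$ is below a constant depending only on the coefficients. Each iteration evaluates $T$ once. For strongly monotone $B$ with condition number $\kappa$, the method gains a digit of accuracy in $O(\kappa)$ iterations, which is the optimal order. Every constant one-step inertial iteration of $T$ needs order $\kappa^2$ in the worst case. For $\psi=0$ we determine the admissible region of coefficients up to its boundary, and it forces $\theta>0>\delta$. A viscosity version converges strongly to the solution of a bilevel problem with a strongly monotone Lipschitz upper level.

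**Keywords:** two-step inertia; forward–backward algorithm; monotone variational inequality; bilevel problem; viscosity approximation; optimal rate.

**MSC:** 47H05; 47J20; 65K15; 90C25

## 1. Introduction

A bilevel problem selects one point from the solution set of another problem. In a real Hilbert space $H$, we look for

$$\check p\in S\quad\text{such that}\quad \langle G\check p,x-\check p\rangle\ge 0\quad\text{for all }x\in S, \tag{1}$$

where $G$ is strongly monotone and Lipschitz, and $S$ is the solution set of the variational inequality

$$0\in Bx+\partial\psi(x). \tag{2}$$

Here $B:H\to H$ is monotone and $L$-Lipschitz, and $\psi$ is proper, convex and lower semicontinuous. When $G$ and $B$ are gradients, this is the convex bilevel optimization problem of [1,2]. Problem (2) also covers convex–concave saddle-point problems.

The set $S$ is the fixed-point set of the forward–backward map

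$$T=\operatorname{prox}_{s\psi}(I-sB),\qquad s>0. \tag{3}$$

If $B$ is a gradient and $sL<2$, then $T$ is nonexpansive. For a general monotone $B$ it is not, and a rotation of the plane makes its iterates diverge. If $B$ is $\mu$-strongly monotone and $\kappa=L/\mu$, the classical choice $s=\mu/L^2$ gives the contraction factor $\sqrt{1-\kappa^{-2}}$.

Wattanataweekul, Janngam and Suantai [1] apply the forward–backward map at a two-step inertial point

$$w_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2}). \tag{4}$$

They are motivated by the expectation, drawn from Polyak [3], Liang [4] and Poon and Liang [5], that a choice $\theta>0>\delta$ can accelerate when one inertial term cannot. Their convergence theorem does not test this expectation, because it truncates the coefficients until the inertial terms become a vanishing perturbation. In the other convergence results for (4) that we know, such as [6,7], inertia is likewise added to a method that converges without it. For gradient problems, one inertial term already gives the optimal order [8], so a gain in order has to be sought elsewhere.

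The known remedies for monotone $B$ change the map $T$. Korpelevich [9] and Tseng [10] evaluate $B$ a second time. Popov [11] adds a second projection, and Malitsky and Tam [12] store an earlier value of $B$. The closest methods to ours are Malitsky's reflected gradient method [13] and golden ratio algorithm [14]:

$$x_{n+1}=\operatorname{prox}_{s\psi}\big(x_n-sB(2x_n-x_{n-1})\big),\qquad x_{n+1}=\operatorname{prox}_{s\psi}(\bar x_n-sBx_n), \tag{5}$$

where $\bar x_n$ is a running average. Recent variants appear in [15,16]. In (5), $B$ is evaluated at one point and the step is taken from another. The same is true of negative momentum [17], whose best local complexity in the unconstrained case has order $\kappa^{3/2}$ [18].

We show that the map need not be changed. The iteration $x_{n+1}=Tw_n$, with suitable constant coefficients in (4) and $sL$ below a constant, has the following properties.

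* It converges weakly whenever (2) has a solution, and its averages have gap $O(1/n)$ (Theorem 1).
* For strongly monotone $B$ it needs $O(\kappa)$ iterations per digit, which is the optimal order. With one constant inertial coefficient, however it and the step size are tuned, the worst case needs order $\kappa^2$ (Theorems 1 and 4).
* With a viscosity term it converges strongly to the solution of (1) under the conditions $\gamma_n\to0$ and $\sum\gamma_n=\infty$ alone. No truncation of the inertia is needed (Theorem 2).
* For $\psi=0$, the admissible coefficients are, up to the boundary of the region, those with $\delta>-1$ and $\theta-\delta>1+2(\theta+\delta)^2$ (Theorems 1 and 3). The sign pattern used in [1] is therefore necessary.

These rates have the same order as those of extragradient methods [19]. What is new, to our knowledge, is that inertia alone produces them, with $T$ treated as a black box. The structure of $T$ still matters: if $\partial\psi$ is replaced by an arbitrary maximal monotone operator, no constant inertia of any depth works (Proposition 2).

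The proof borrows several ideas. Lemma 3 is the factorization argument of Dahlquist's theory of $G$-stability [20]. Using cyclic monotonicity along a trajectory is the idea behind Zames–Falb multipliers [21,22], and subgradient inequalities between neighbouring iterates also drive [14]. Our condition on $(\theta,\delta)$ is a half-step condition; a related one for smooth minimization is found in [23].

Section 2 collects the tools, and Section 3 contains the algorithms and the theorems. Section 4 applies them to image recovery. Section 5 lists what remains open.

## 2. Preliminaries

We write $\Delta a_n=a_n-a_{n-1}$ and identify $\mathbb R^2$ with $\mathbb C$. The residual of (2) is

$$\operatorname{res}(x)=\inf\{\|Bx+\xi\|:\xi\in\partial\psi(x)\}.$$

A *quadratic form* on $H^k$ means an expression $\sum_{i,j}N_{ij}\langle y_i,y_j\rangle$ with a real symmetric matrix $N$.

**Lemma 1** ([24]). *The operator $B+\partial\psi$ is maximal monotone, and $S$ is closed and convex. If $\operatorname{res}(x_n)\to0$, then every weak cluster point of $\{x_n\}$ lies in $S$. If, in addition, $S\neq\emptyset$ and $\lim\|x_n-p\|$ exists for every $p\in S$, then $\{x_n\}$ converges weakly to a point of $S$.*

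**Lemma 2** ([25]). *Let $a_n\ge0$, $\beta_n\in\mathbb R$ and $\tau_n\in(0,1)$ satisfy $\sum\tau_n=\infty$ and $a_n\le(1-\tau_n)a_{n-1}+\tau_n\beta_n$. Suppose that $\limsup_i\beta_{n_i}\le0$ along every subsequence with $\liminf_i\Delta a_{n_i}\ge0$. Then $a_n\to0$.*

**Lemma 3.** *Let $c_0,\dots,c_4$ be real numbers with $\sum_jc_j\cos j\phi=(1-\cos\phi)\Pi(\cos\phi)$, where the polynomial $\Pi$ is positive on $[-1,1]$. Then there are $\varepsilon>0$ and a positive definite quadratic form $\mathcal K$ on $H^4$ such that*

$$\Big\langle\sum_{j=0}^4c_jy_j,\,y_0\Big\rangle\ge\mathcal K(y_0,\dots,y_3)-\mathcal K(y_1,\dots,y_4)+\varepsilon\sum_{j=0}^3\|y_j-y_{j+1}\|^2 .$$

**Proof.** Choose $\varepsilon>0$ with $\Pi\ge8\varepsilon$ on $[-1,1]$. By the Fejér–Riesz theorem, there are real $g_0,\dots,g_3$ with $\tfrac12\Pi(\cos\phi)-4\varepsilon=|\sum_jg_je^{ij\phi}|^2$. Let $\mathcal B$ be the left side of the claimed inequality, and put

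$$\mathcal D=\varepsilon\sum_{j=0}^3\|y_j-y_{j+1}\|^2+\Big\|\sum_{j=0}^3g_j(y_j-y_{j+1})\Big\|^2 .$$

The matrix $N$ of $\mathcal B-\mathcal D$ satisfies $\sum_{j,k}N_{jk}e^{i(j-k)\phi}\equiv0$, so each of its diagonals sums to zero. Hence the numbers $\mathcal K_{jk}=\sum_{l=0}^{\min(j,k)}N_{j-l,k-l}$ vanish when $j=4$ or $k=4$, and

$$\mathcal B=\mathcal K(y_0,\dots,y_3)-\mathcal K(y_1,\dots,y_4)+\mathcal D .$$

Since $\mathcal B=0$ when $y_0=0$, we have $\mathcal K(y_1,\dots,y_4)=\mathcal K(0,y_1,y_2,y_3)+\mathcal D(0,y_1,\dots,y_4)$. Applying this four times gives $\mathcal K(y_1,\dots,y_4)\ge\mathcal D(0,y_1,\dots,y_4)$, and the right side is positive definite. $\square$

The negative results concern the $m$-step iteration with constant real coefficients,

$$x_{n+1}=T\Big(x_n+\sum_{j=1}^m\theta_j(x_{n-j+1}-x_{n-j})\Big). \tag{6}$$

It is *started at rest* if $x_{-m}=\dots=x_0$. Put

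$$Z(\zeta)=(1-\zeta)\Big(1-\sum_{j=1}^m\theta_j\zeta^j\Big).$$

**Lemma 4.** *Let $H=\mathbb C$ and $Tx=\lambda x$ with $\lambda\ne1$, and start (6) at rest from $x_0\neq0$. If $\lambda(1-Z(\zeta_0))=1$, then $\limsup|x_n|^{1/n}\ge1/|\zeta_0|$.*

**Proof.** The recurrence for $x_n-x_0$ gives

$$\sum_{n\ge0}(x_n-x_0)\zeta^n=\frac{(\lambda-1)x_0\,\zeta}{(1-\zeta)\big(1-\lambda(1-Z(\zeta))\big)} .$$

We have $\zeta_0\notin\{0,1\}$, because $Z(0)=1$ and $Z(1)=0$. Hence $\zeta_0$ is a pole of $\sum x_n\zeta^n$. $\square$

We also use the Schur–Cohn test. If both roots of $z^2+a_1z+a_0$, with $a_0,a_1\in\mathbb C$, lie in the open unit disc, then $|a_0|<1$ and $|a_1-a_0\bar a_1|<1-|a_0|^2$.

## 3. Main Results

For $(\theta,\delta)\in\mathbb R^2$, define

$$M=1-\theta-\delta,\qquad \eta=\theta-\delta-1-2(\theta+\delta)^2=1-3\theta-5\delta-2M^2,$$

$$\Pi(t)=3-\theta+3\delta+(2-6\theta)t-4(\theta+3\delta)t^2-8\delta t^3 .$$

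The two parameter regions are the open sets

$$\mathcal R=\{\delta>-1,\ \eta>0\},\qquad \mathcal R_*=\{(\theta,\delta)\in\mathcal R:\Pi>0\text{ on }[-1,1]\}.$$

The pair $(2/3,-2/3)$ belongs to $\mathcal R_*$. Indeed, there $\eta=1/3$ and $3\Pi(t)=16t^3+16t^2-6t+1$. This is at least $1$ on $[-1,0]$, and at least $16t^2-6t+1\ge7/16$ on $[0,1]$.

With $\tau=\theta+\delta$, the inequality $\eta\ge0$ implies

$$2\theta\ge1+\tau+2\tau^2\ge\tfrac78,\qquad-2\delta\ge1-\tau+2\tau^2\ge\tfrac78. \tag{7}$$

In $\mathcal R$, the second inequality and $\delta>-1$ give $\tau<1$, that is, $M>0$. Since also $|\delta|<1$ and $1+\theta-\delta>0$, both roots of $z^2-\theta z-\delta$ lie in the open unit disc.

We impose the following assumptions.

**(A1)** $B:H\to H$ is $L$-Lipschitz and $\mu$-strongly monotone, where $\mu=0$ (plain monotonicity) is allowed. The function $\psi$ is proper, convex and lower semicontinuous, and $S\ne\emptyset$.

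**(A2)** Either (a) $(\theta,\delta)\in\mathcal R_*$, or (b) $(\theta,\delta)\in\mathcal R$ and $\psi=0$.

---

**Algorithm 1** Two-step inertial forward–backward method

**Initialization.** Choose $s>0$ and $x_{-2},x_{-1},x_0\in H$. For $n\ge0$:

**Step 1.** Compute $w_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2})$.

**Step 2.** Compute $x_{n+1}=\operatorname{prox}_{s\psi}(w_n-sBw_n)$.

---

To cover the viscosity method as well, we analyse the perturbed step

$$x_n=\operatorname{prox}_{s\psi}(w_{n-1}-sBw_{n-1}-e_n),\qquad n\ge1, \tag{8}$$

with arbitrary $e_n\in H$. Put $h=sL$ and

$$v_n=\Delta x_n,\qquad d_n=\Delta v_n,\qquad u_n=x_n-w_{n-1}=v_n-\theta v_{n-1}-\delta v_{n-2},$$

$$U_n=\sum_{j=0}^3\|v_{n-j}\|^2,\qquad V_n=\sum_{j=0}^4\|v_{n-j}\|^2,\qquad D_n=\sum_{j=0}^3\|d_{n-j}\|^2,\qquad Y_n=\sum_{j=0}^2\|e_{n-j}\|^2 .$$

The optimality condition for (8) gives

$$s\operatorname{res}(x_n)\le(1+h)\|u_n\|+\|e_n\|. \tag{9}$$

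Below, $c$ and $C$ are positive constants that depend only on $(\theta,\delta)$ and may change from line to line.

**Proposition 1.** *Assume (A1) and (A2). There is $h_0\in(0,1/4]$, depending only on $(\theta,\delta)$, with the following property. Let $h\le h_0$, let $\{x_n\}$ satisfy (8), fix $p\in S$, and put*

$$g(x)=s\big(\psi(x)-\psi(p)+\langle Bp,x-p\rangle\big)\ge0 .$$

*Then there are numbers $E_n$, $n\ge2$, such that*

$$cN_n\le E_n\le CN_n,\qquad\text{where }N_n=\|x_n-p\|^2+U_n+\|e_n\|^2+\|e_{n-1}\|^2, \tag{10}$$

*and, for $n\ge3$,*

$$\Delta E_n+c(V_n+Y_n)+g(x_n)+s\mu\|w_{n-1}-p\|^2+\langle e_n,w_{n-1}-p\rangle\le C\|e_n\|^2. \tag{11}$$

**Proof.** Translate so that $p=0$, and assume $h\le1/4$. Put $b_n=s(Bw_{n-1}-Bp)$. Then (8) says that

$$\xi_n:=-(u_n+b_n+e_n)\in\partial g(x_n).$$

We have $\|b_n\|\le h\|w_{n-1}\|$ and $\langle b_n,w_{n-1}\rangle\ge s\mu\|w_{n-1}\|^2$. The Lipschitz property also gives

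$$\|\Delta b_n\|+\|\Delta b_{n-1}\|\le Ch\sqrt{V_n},\qquad \|\Delta\xi_n\|\le C\big(\sqrt{D_n}+h\sqrt{V_n}+\sqrt{Y_n}\big). \tag{12}$$

The proof combines two inequalities. The first controls the velocities $v_n$ up to an error in the differences $d_n$, and the second controls those differences.

*Step 1. The velocities.* Put $r_n=(\theta+\delta)v_n+\delta v_{n-1}$ and $z_n=Mx_n+r_n$. Then

$$u_n=\Delta z_n=Mv_n+\Delta r_n,\qquad Mw_{n-1}=z_n-r_n-Mu_n .$$

Consequently,

$$M\langle u_n,w_{n-1}\rangle=\tfrac12\Delta\|z_n\|^2+(\tfrac12-M)\|u_n\|^2-\langle u_n,r_n\rangle .$$

Both $u_n-Mv_n$ and $r_n-(\theta+2\delta)v_n$ have norm at most $C\sqrt{D_n}$. Moreover, $(\tfrac12-M)M^2-M(\theta+2\delta)=M\eta/2$. Therefore

$$\langle u_n,w_{n-1}\rangle\ge\frac1{2M}\Delta\|z_n\|^2+\frac\eta2\|v_n\|^2-C\sqrt{D_nV_n}. \tag{13}$$

Next, the subgradient inequality at $x_{n-1}$ gives $\langle\xi_{n-1},v_n\rangle\le\Delta g(x_n)$. Since $M>0$,

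$$\begin{aligned}\langle\xi_n,u_n\rangle&=M\langle\xi_{n-1},v_n\rangle+\Delta\langle\xi_n,r_n\rangle+\langle\Delta\xi_n,Mv_n-r_{n-1}\rangle\\&\le\Delta\big(Mg(x_n)+\langle\xi_n,r_n\rangle\big)+C\|\Delta\xi_n\|\sqrt{V_n}.\end{aligned}\tag{14}$$

Define

$$J_n=\frac{\|z_n\|^2}{2M}-Mg(x_n)-\langle\xi_n,r_n\rangle,\qquad\Theta_n=\langle u_n,w_{n-1}\rangle-\langle\xi_n,u_n\rangle .$$

Combine (12)–(14) with Young's inequality and the bound $V_n\le C(\|v_n\|^2+D_n)$. Because $\eta>0$, there are $c_1,C_1>0$ with

$$\Theta_n\ge\Delta J_n+c_1V_n-C_1(D_n+hV_n+Y_n). \tag{15}$$

On the other hand, the definition of $\xi_n$ and the inequality $g(x_n)\le\langle\xi_n,x_n\rangle$ give

$$\Theta_n=-\langle\xi_n,x_n\rangle-\langle b_n+e_n,w_{n-1}\rangle\le-g(x_n)-s\mu\|w_{n-1}\|^2-\langle e_n,w_{n-1}\rangle. \tag{16}$$

We also need bounds on $J_n$. We have $\|\xi_n\|\le h\|x_n\|+2\|u_n\|+\|e_n\|$ and $0\le g(x_n)\le\|\xi_n\|\|x_n\|$. As $h\le1/4$, Young's inequality yields

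$$\frac M8\|x_n\|^2-C(U_n+\|e_n\|^2)\le J_n\le CN_n. \tag{17}$$

*Step 2. The differences.* We construct numbers $K_n$ such that

$$cU_n\le K_n\le C(U_n+\|e_n\|^2+\|e_{n-1}\|^2),\qquad\Delta K_n\le-D_n+C_2\big(hV_n+\sqrt{V_nY_n}+Y_n\big). \tag{18}$$

*Case (a).* Add the subgradient inequalities along the cycle $x_n\to x_{n-1}\to x_{n-2}\to x_n$. This gives

$$\langle\xi_n-\xi_{n-2},v_n\rangle+\langle\xi_{n-1}-\xi_{n-2},v_{n-1}\rangle\ge0 .$$

Put $m_n=\langle\Delta\xi_n,v_n\rangle$, which is nonnegative by monotonicity of $\partial g$. The last inequality reads $\Delta m_n\le\langle2\xi_n-\xi_{n-1}-\xi_{n-2},v_n\rangle$. Substituting for $\xi$ and using (12), we obtain

$$\Delta m_n+\langle2u_n-u_{n-1}-u_{n-2},v_n\rangle\le C\big(hV_n+\sqrt{V_nY_n}\big). \tag{19}$$

Now $2u_n-u_{n-1}-u_{n-2}=\sum_{j=0}^4c_jv_{n-j}$, where

$$(c_0,\dots,c_4)=(2,\ -1-2\theta,\ \theta-1-2\delta,\ \theta+\delta,\ \delta).$$

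With $t=\cos\phi$,

$$\begin{aligned}\sum_jc_j\cos j\phi&=8\delta t^4+4(\theta+\delta)t^3+(2\theta-2-12\delta)t^2-(1+5\theta+3\delta)t+3-\theta+3\delta\\&=(1-t)\Pi(t).\end{aligned}$$

Lemma 3 therefore applies with $y_j=v_{n-j}$. Together with (19), it shows that

$$K_n=\varepsilon^{-1}\big(m_n+\mathcal K(v_n,\dots,v_{n-3})\big)$$

satisfies (18).

*Case (b).* Here $g=0$ and $\xi_n=0$, so $\|\Delta u_n\|\le C(h\sqrt{V_n}+\sqrt{Y_n})$. The vector $\mathbf d_n=(d_n,d_{n-1},d_{n-2})$ satisfies

$$\mathbf d_n=\mathsf A\mathbf d_{n-1}+(\Delta u_n,0,0),$$

where the eigenvalues of the $3\times3$ matrix $\mathsf A$ are $0$ and the roots of $z^2-\theta z-\delta$. Hence $\mathcal P(\mathbf d)=\sum_{k\ge0}\|\mathsf A^k\mathbf d\|^2$ is a positive definite form, and

$$\Delta\mathcal P(\mathbf d_n)\le-\tfrac12\|\mathbf d_{n-1}\|^2+C\|\Delta u_n\|^2\le-c_2D_n+C\|\Delta u_n\|^2$$

for some $c_2>0$. Also, $\Delta\|u_n\|^2\le2\|u_n\|\|\Delta u_n\|$. The quadratic form

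$$K_n=c_2^{-1}\mathcal P(\mathbf d_n)+\|u_n\|^2$$

in $v_n,\dots,v_{n-3}$ is positive definite: if it vanishes, the four velocities are equal and $Mv_n=0$. So (18) holds in this case too.

*Step 3. The combination.* By (17) and (18), we can fix $\Lambda\ge C_1$ so large that

$$J_n+\Lambda K_n\ge\frac M8\|x_n\|^2+U_n-C\|e_n\|^2 .$$

Then fix $h_0\le1/4$ with $(C_1+\Lambda C_2)h_0\le c_1/4$. Add (15), (16) and $\Lambda$ times the last inequality in (18), and use $\Lambda C_2\sqrt{V_nY_n}\le\frac{c_1}4V_n+CY_n$. The result is

$$\Delta(J_n+\Lambda K_n)+\frac{c_1}2V_n+g(x_n)+s\mu\|w_{n-1}\|^2+\langle e_n,w_{n-1}\rangle\le CY_n .$$

Finally, $\Delta(2\|e_n\|^2+\|e_{n-1}\|^2)=3\|e_n\|^2-Y_n$. For a large enough constant $\Lambda'$, the numbers

$$E_n=J_n+\Lambda K_n+\Lambda'(2\|e_n\|^2+\|e_{n-1}\|^2)$$

therefore satisfy (10) and (11). $\square$

We record two immediate consequences of (10):

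$$c\|w_{n-1}-p\|^2\le E_{n-1}\le C\big(\|w_{n-1}-p\|^2+V_n+Y_n\big). \tag{20}$$

**Theorem 1.** *Assume (A1), (A2) and $0<sL\le h_0$. Let $\{x_n\}$ be generated by Algorithm 1, let $p\in S$, and put $R=\max_{-2\le j\le0}\|x_j-p\|$.*

(i) *The sequence $\{x_n\}$ converges weakly to a point of $S$, and $\sum_{n\ge1}\operatorname{res}(x_n)^2\le CR^2/s^2$.*

(ii) *The averages $\bar x_N=\frac1N\sum_{n=1}^Nx_n$ satisfy, for every $y\in\operatorname{dom}\psi$,*

$$\psi(\bar x_N)-\psi(y)+\langle By,\bar x_N-y\rangle\le\frac{CR(R+\|y-p\|)}{sN}.$$

(iii) *If $\mu>0$, then $\|x_n-p\|^2\le C(1-cs\mu)^nR^2$. For $s=h_0/L$, a relative accuracy $\epsilon\in(0,1/2)$ is thus reached in $O(\kappa\log(1/\epsilon))$ iterations.*

**Proof.** Apply Proposition 1 with $e_n=0$, and take $p=0$ as before. Since $T$ is $2$-Lipschitz and fixes $p$, we have $E_2\le CR^2$. By (11), $E_n$ is nonincreasing and

$$\sum_{n\ge3}\big(V_n+g(x_n)\big)\le CR^2. \tag{21}$$

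In particular, $\|x_n\|$ and $\|\xi_n\|$ are at most $CR$.

(i) The residual bound follows from (9) and (21). By (21), the quantities $r_n$, $K_n$ and $g(x_n)$ tend to zero. Hence $E_n-\frac M2\|x_n-p\|^2\to0$, so $\lim\|x_n-p\|$ exists. This holds for every $p\in S$, and Lemma 1 gives weak convergence.

(ii) Put $b=s(By-Bp)$. Monotonicity gives $\langle b_n-b,w_{n-1}-y\rangle\ge0$. Therefore

$$\begin{aligned}s\big(\psi(x_n)-\psi(y)+\langle By,x_n-y\rangle\big)&\le\langle\xi_n+b,x_n-y\rangle\\&\le\langle\xi_n+b,u_n\rangle-\langle u_n,w_{n-1}-y\rangle\\&=-\Theta_n+\langle b+y,\Delta z_n\rangle .\end{aligned}$$

For $n\ge3$, (15) and $D_n\le4V_n$ give $-\Theta_n\le-\Delta J_n+CV_n$. Also, $|\Theta_1|$, $|\Theta_2|$ and $|J_n|$ are at most $CR^2$, while $\|z_n\|\le CR$ and $\|b+y\|\le2\|y\|$. Sum over $1\le n\le N$, and use (21) and the convexity of $\psi$.

(iii) Since $s\mu\le1$, (11) and (20) give $\Delta E_n\le-cs\mu E_{n-1}$. Now use (10). $\square$

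We turn to the bilevel problem (1), under one more assumption.

**(A3)** $G:H\to H$ is $\sigma$-strongly monotone with $\sigma>0$, and $L_G$-Lipschitz.

Problem (1) then has exactly one solution $\check p$. The choice $G=I-F$ with a contraction $F$ corresponds to viscosity approximation [26]. Unlike [1], we put the viscosity term inside the proximal step.

---

**Algorithm 2** Two-step inertial viscosity forward–backward method

**Initialization.** Choose $s>0$, $\{\gamma_n\}\subset(0,\infty)$ and $x_{-2},x_{-1},x_0\in H$. For $n\ge0$:

**Step 1.** Compute $w_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2})$.

**Step 2.** Compute $x_{n+1}=\operatorname{prox}_{s\psi}(w_n-sBw_n-s\gamma_nGw_n)$.

---

**Theorem 2.** *Assume (A1)–(A3) and $0<sL<h_0$. Let $\{x_n\}$ be generated by Algorithm 2.*

(i) *If $\gamma_n\to0$ and $\sum\gamma_n=\infty$, then $x_n\to\check p$ strongly.*

(ii) *Let $\gamma_n=\Gamma(k+1)2^{-k}$ for $2^k\le n<2^{k+1}$, where $\Gamma\ge3/(cs\sigma)$ and $c$ is the constant of Theorem 1(iii). Then $x_n\to\check p$, and $\operatorname{res}(x_n)=O(\log n/n)$ along $n=2^k$.*

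**Proof.** (i) Put $t_n=s\gamma_{n-1}$ and $y_n=w_{n-1}-\check p$. Apply Proposition 1 with $p=\check p$ and $e_n=t_nGw_{n-1}$. By (A3),

$$\langle e_n,y_n\rangle\ge t_n\big(\sigma\|y_n\|^2+\langle G\check p,y_n\rangle\big),\qquad\|e_n\|^2\le2t_n^2\big(L_G^2\|y_n\|^2+\|G\check p\|^2\big).$$

Since $t_n\to0$, (11) and (20) provide $\alpha>0$ such that, for all large $n$,

$$E_n\le(1-\alpha t_n)E_{n-1}-cV_n+t_n\beta_n,\qquad\beta_n=Ct_n\|G\check p\|^2-\langle G\check p,y_n\rangle. \tag{22}$$

By (20) and Young's inequality, $\beta_n\le\frac\alpha2E_{n-1}+C'$ for some $C'$ independent of $n$. Thus $E_n\le\max\{E_{n-1},2C'/\alpha\}$ for large $n$. It follows that $\{E_n\}$, $\{x_n\}$ and $\{\beta_n\}$ are bounded, and that $e_n\to0$.

Suppose that $\liminf_i\Delta E_{n_i}\ge0$. Then (22) gives $V_{n_i}\to0$. Hence $u_{n_i}\to0$, and $\operatorname{res}(x_{n_i})\to0$ by (9). By Lemma 1, every weak cluster point of $w_{n_i-1}=x_{n_i}-u_{n_i}$ lies in $S$. Inequality (1) then gives $\limsup_i\beta_{n_i}\le0$. Lemma 2, applied with $\tau_n=\alpha t_n$ and $\beta_n/\alpha$, shows that $E_n\to0$. So $x_n\to\check p$ by (10).

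(ii) Part (i) applies, so $\{x_n\}$ is bounded. Write $\epsilon_k=\Gamma(k+1)2^{-k}$, and let $p_k$ be the zero of $B+\epsilon_kG+\partial\psi$. Monotonicity gives $\langle Gp_k,p_k-\check p\rangle\le0$, and therefore $\|p_k-\check p\|\le\|G\check p\|/\sigma$.

For $2^k\le n<2^{k+1}$, Algorithm 2 coincides with Algorithm 1 for the operator $B+\epsilon_kG$. This operator is $\sigma\epsilon_k$-strongly monotone, and $s(L+\epsilon_kL_G)\le h_0$ for large $k$. For $3\cdot2^{k-1}\le j\le2^{k+1}$, Theorem 1(iii) yields

$$\|x_j-p_k\|^2=O\big(\exp(-cs\sigma\epsilon_k2^{k-1})\big)=O(4^{-k}).$$

At $n=2^{k+1}$ we thus have $\|u_n\|=O(2^{-k})$ and $\|e_n\|=O(k2^{-k})$. Now apply (9). $\square$

We next show that the region $\mathcal R$ cannot be enlarged, except possibly by points of its boundary.

**Theorem 3.** *Suppose that $\eta<0$ or $\delta<-1$, and let $s,L>0$ be arbitrary. Then there is a strongly monotone, $L$-Lipschitz linear operator $B$ on $\mathbb R^2$ such that Algorithm 1 with $\psi=0$, started at rest from any $x_0\ne0$, is unbounded. This applies whenever $\theta<7/16$ or $\delta>-7/16$, and so to every constant one-step inertial iteration.*

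**Proof.** Take $Bx=\beta x$ on $\mathbb C$, so that $T$ is multiplication by $\lambda=1-s\beta$. By Lemma 4, it suffices to find $\beta$ with $\operatorname{Re}\beta>0$ and $|\beta|\le L$ for which $\lambda(1-Z(\zeta))=1$ has a root in the open unit disc.

If $\delta<-1$, choose $\beta>0$ so small that $\beta\le L$ and $|\lambda\delta|>1$. The product of the three roots then has modulus $1/|\lambda\delta|<1$.

If $\eta<0$, solve the equation for $\beta$:

$$s\beta=-\frac{Z(\zeta)}{1-Z(\zeta)},\qquad s\operatorname{Re}\beta=\frac{|Z(\zeta)|^2-\operatorname{Re}Z(\zeta)}{|1-Z(\zeta)|^2}.$$

For $\zeta=e^{i\phi}$ and $\phi\to0$,

$$|Z|^2-\operatorname{Re}Z=\Big(M^2-\tfrac12(1-3\theta-5\delta)\Big)\phi^2+O(\phi^4)=-\frac\eta2\phi^2+O(\phi^4).$$

For small $\phi\neq0$ we therefore have $\operatorname{Re}\beta>0$ and $|\beta|<L$. Both inequalities persist when $\zeta$ is moved slightly into the disc. The last assertion of the theorem follows from (7). $\square$

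**Remark 1.** For general $\psi$, some condition beyond membership in $\mathcal R$ is needed. The pair $(13/10,-9/10)$ lies in $\mathcal R$. For this pair, the sequence $x_n=e^{in\pi/3}$ satisfies $u_n=-ax_n$ with $a=(7-i\sqrt3)/20$. Let $B=0$ and $s\psi(x)=\max_j\langle ae^{ij\pi/3},x\rangle$. Since $|\arg a|<\pi/6$, we have $ax_n\in s\partial\psi(x_n)$, so Algorithm 1 cycles. This is a roots-of-unity cycle in the spirit of [27].

Theorem 3 leaves open the possibility that one-step inertia is fast once it is tuned to a known condition number. To exclude this, define

$$\rho_m(\kappa)=\inf_{s>0,\ \theta_1,\dots,\theta_m\in\mathbb R}\ \sup\ \limsup_{n\to\infty}\|x_n-p\|^{1/n}.$$

Here $\{x_n\}$ is generated by (6), started at rest, and $p$ solves (2). The supremum is over all $H$, $\psi$ and $x_0$, and all $1$-strongly monotone, $\kappa$-Lipschitz operators $B$.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, for every $\kappa\ge5$,*

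$$\frac1{2\kappa^2}\le1-\rho_m(\kappa)\le\frac{12}{\kappa^2}\quad(m=0,1),\qquad\qquad\frac{c_0}\kappa\le1-\rho_m(\kappa)\le\frac2{\kappa+1}\quad(m\ge2).$$

**Proof.** The sequence $\rho_m$ is nonincreasing in $m$. The two lower bounds on $1-\rho_m$ follow from the classical factor $\sqrt{1-\kappa^{-2}}$ and from Theorem 1(iii) with $(\theta,\delta)=(2/3,-2/3)$.

The bound $2/(\kappa+1)$ is a standard chain argument (compare [28]). On $\ell^2$, take $\psi=0$ and

$$Bx=\tfrac{\kappa+1}2x-\tfrac{\kappa-1}2\,(0,x^{(1)},x^{(2)},\dots)-(1,0,0,\dots).$$

The solution $p$ is a geometric sequence with ratio $\frac{\kappa-1}{\kappa+1}$. If $x_0=0$, then $x_n$ is supported on the first $n$ coordinates, so $\|x_n-p\|\ge(\frac{\kappa-1}{\kappa+1})^n\|p\|$. The same bound holds for every method that evaluates $B$ once per step and stays in the span of the values obtained.

It remains to bound $1-\rho_1$ from above. Fix $s>0$ and $\theta\in\mathbb R$. Take $\psi=0$ and $Bx=\beta x$ on $\mathbb C$, with $\beta=1$ or $\beta=1+i\sqrt{\kappa^2-1}$. Let $\rho$ be the largest modulus of a root of

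$$\chi(z)=z^2-\lambda(1+\theta)z+\lambda\theta,\qquad\lambda=1-s\beta,$$

over these two choices. By Lemma 4, it suffices to prove $1-\rho\le12/\kappa^2$, and we may assume $\rho<1$. For the nonreal $\beta$, write

$$r=|\lambda|^2=1+\epsilon,\qquad\epsilon=\kappa^2s^2-2s .$$

*Case $|\theta|\ge1$.* The product of the roots gives $|\lambda|\le\rho^2$ for both choices of $\beta$. The nonreal choice gives $\epsilon<0$, that is, $s<2/\kappa^2$. The real choice then gives $1-\rho\le1-\rho^2\le s<2/\kappa^2$.

*Case $|\theta|<1$.* For the nonreal $\beta$, the Schur–Cohn test gives $\theta^2r<1$ and

$$(1+\theta)^2r\big((1-\theta)^2+2\theta s+\theta^2\epsilon\big)<(1-\theta^2r)^2 .$$

Put $k=1-\theta+2\theta^2\ge7/8$. After expansion and division by $1+\theta$, this becomes

$$2\theta(1+\theta)sr+k\epsilon+\frac{\theta^2(1+2\theta)}{1+\theta}\,\epsilon^2<0. \tag{23}$$

We claim that

$$s\le6(1-\theta)/\kappa^2. \tag{24}$$

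If $\theta\ge0$, drop the last term of (23) and use $r\ge1-2s$. This gives $k\kappa^2s<2(1-\theta)^2+8s$. Since $k\kappa^2-8\ge\kappa^2/2$, we obtain $s<4(1-\theta)^2/\kappa^2$, and (24) follows.

If $\theta<0$ and $\epsilon\le0$, then $s\le2/\kappa^2$, and (24) holds.

Finally, let $\theta<0$ and $\epsilon>0$. The last two terms of (23) then add up to at least $\epsilon$. For $\theta\ge-1/2$ this holds because $k\ge1$. For $\theta<-1/2$ it follows from $\theta^2\epsilon<1-\theta^2$ and $k+(1+2\theta)(1-\theta)=2$. Thus $\epsilon<2|\theta|(1+\theta)rs$. The product and the sum of the roots give $|\theta||\lambda|<1$ and $(1+\theta)|\lambda|<2$. Hence $\epsilon<4s$, that is, $s<6/\kappa^2$. This proves (24).

Now take $\beta=1$, and let $z_1,z_2$ be the roots of $\chi$. Then $\chi(1)=s$ and $\chi'(1)=1-\theta+s(1+\theta)$, so

$$\frac{1-\theta}s\le\frac{\chi'(1)}{\chi(1)}=\frac1{1-z_1}+\frac1{1-z_2}\le\frac2{1-\rho}.$$

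Together with (24), this gives $1-\rho\le12/\kappa^2$. $\square$

The proof of Proposition 1 uses the fact that the backward operator is a subdifferential. Monotonicity alone is not enough.

**Proposition 2.** *Fix $m\geq0$, real numbers $\theta_1,\dots,\theta_m$, and $s,L>0$. There are linear operators $A$ and $B$ on $\mathbb R^2$, with $A$ strongly monotone and $B$ skew of norm $L$, such that (6) with $T=(I+sA)^{-1}(I-sB)$ is unbounded when started at rest from any $x_0\ne0$.*

**Proof.** Put $h=sL$. Near $\zeta=1$ we have $Z(\zeta)=a(1-\zeta)^l(1+o(1))$, with $a\neq0$ real and $l\ge1$. Take $\zeta=1-te^{i\phi}$, where $\phi=\pi/(2l)$ if $l\ge2$, and $\phi$ is slightly below $\pi/2$ if $l=1$. For small $t>0$ we have $|\zeta|<1$ and $|\operatorname{Re}Z(\zeta)|<h|\operatorname{Im}Z(\zeta)|$.

Let $B$ be multiplication by $\pm iL$, and let $A$ be multiplication by $\alpha$, where

$$1+s\alpha=(1\mp ih)(1-Z(\zeta)).$$

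For a suitable sign, $s\operatorname{Re}\alpha=h|\operatorname{Im}Z(\zeta)|-\operatorname{Re}Z(\zeta)>0$. The map $T$ is multiplication by $\lambda=1/(1-Z(\zeta))\neq1$, and Lemma 4 applies. $\square$

## 4. Application to Image Recovery

Let $f$ be an observed image, $\mathcal A$ a blurring matrix and $X\subset\mathbb R^N$ a nonempty compact box of pixel values. Consider the model

$$\min_{x\in X}\ \tfrac12\|\mathcal Ax-f\|^2+\nu\|\mathcal Wx\|_1,\qquad\nu>0, \tag{25}$$

with solution set $X_*$. As in [1], we want the image in $X_*$ that minimizes a strongly convex function $\omega$ with Lipschitz gradient.

The method of [1] needs the proximity operator of $\|\mathcal W\cdot\|_1$. This is explicit for orthogonal $\mathcal W$, but in general it is not. An important example is the discrete gradient, for which (25) is anisotropic total variation deblurring.

Let $Y=\{y:\|y\|_\infty\le\nu\}$. The saddle-point form of (25) is problem (2) with

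$$B(x,y)=\big(\mathcal A^\top(\mathcal Ax-f)+\mathcal W^\top y,\ -\mathcal Wx\big)$$

and with $\psi$ the indicator function of $X\times Y$. The operator $B$ is monotone, with Lipschitz constant $L=\|\mathcal A\|^2+\|\mathcal W\|$. It is not cocoercive if $\mathcal W\ne0$.

**Corollary 1.** *Let $h_0$ correspond to $(\theta,\delta)=(2/3,-2/3)$. Suppose that $0<sL<h_0$, $\gamma_n>0$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. From arbitrary starting points, define*

$$\begin{aligned}\hat x_n&=x_n+\tfrac23(x_n-2x_{n-1}+x_{n-2}),\qquad\hat y_n=y_n+\tfrac23(y_n-2y_{n-1}+y_{n-2}),\\x_{n+1}&=P_X\big(\hat x_n-s\mathcal A^\top(\mathcal A\hat x_n-f)-s\mathcal W^\top\hat y_n-s\gamma_n\nabla\omega(\hat x_n)\big),\\y_{n+1}&=P_Y\big(\hat y_n+s\mathcal W\hat x_n-s\gamma_n\hat y_n\big).\end{aligned}$$

*Then $x_n$ converges to the minimizer of $\omega$ over $X_*$.*

**Proof.** Since $X$ and $Y$ are compact, saddle points exist, and $S=X_*\times Y_*$, where $Y_*$ is the dual solution set. Apply Theorem 2(i) with $G(x,y)=(\nabla\omega(x),y)$. Because $S$ is a product, the first component of the solution of (1) minimizes $\omega$ over $X_*$. $\square$

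Both projections are coordinatewise clippings, and the two updates can run in parallel. We report no numerical experiments and make no claim about practical speed relative to primal–dual methods.

## 5. Conclusions

For Lipschitz monotone variational inequalities, the second inertial term changes what the forward–backward map can do. With at most one constant inertial coefficient, the iteration can diverge, and its best complexity under strong monotonicity has order $\kappa^2$. With two suitable coefficients and a small enough step, it converges on every solvable instance and attains the optimal order $\kappa$. The coefficients must then satisfy $\theta>0>\delta$, and further inertial terms cannot improve the order.

Several questions remain. The constant $h_0$ comes from crude estimates, and we have not computed its best value. We have not decided the boundary of $\mathcal R$ for $\psi=0$. For general $\psi$, the exact region lies between $\mathcal R_*$ and the closure of $\mathcal R$. Finally, we do not know whether the residual bound of Theorem 2(ii) can be obtained at every iterate and without the logarithm.
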